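# AN EXTERIOR PENALTY METHOD WITH POLYNOMIALLY MANY NEWTON STEPS FOR CONVEX POLYNOMIAL PROGRAMS OF FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a polynomial bound on the number of Newton steps taken by an exterior penalty method. The penalty is the quartic one of Best, Bräuninger, Ritter and Robinson, which vanishes on the feasible set and has one parameter for each constraint. The problem is assumed feasible. Its objective and its $m$ constraints are convex polynomials of degree at most $D$ in $n$ variables, and one constraint is a ball. The objective is penalized as a further constraint, whose level is found by bisection.

The method searches only along unmodified Newton directions. It multiplies one parameter by 10 when the Newton decrement is small, and it allows a slight increase of the penalty when the line search stalls. For $D=2$ it reaches accuracy $\varepsilon$ in the objective and constraints within $O(m^{10/3}\log^2(mL/\varepsilon))$ Newton steps, where $L$ bounds the size of the data. For each fixed $D>2$, with random step lengths, the expected number of steps is at most a polynomial in $m$ and $n$ times $\log^2(L/\varepsilon)$. Exact arithmetic and exact line searches are assumed. No constraint qualification, error bound or self-concordance is needed.

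AMS Subject Classifications: 90C25, 90C60, 65K05

Key Words: Exterior penalty functions, Newton's method, convex polynomials, iteration complexity

## SIGNIFICANCE AND EXPLANATION

One of the oldest ways to handle a constraint is to ignore it while it holds and charge a penalty when it is violated. Small penalties give inaccurate answers, and large ones give problems that are hard to solve. Polynomial bounds for Newton's method have therefore usually been sought for barrier functions, which take every constraint into account at every point. We show that such bounds also hold for a penalty method, on bounded convex problems given by polynomials of fixed degree. The bounds are theoretical and are too large to predict practical performance.

## 1) INTRODUCTION, GENERAL DESCRIPTION OF THE METHOD

We describe an exterior penalty algorithm for convex polynomial inequalities, one of which confines the variables to a ball. For strictly feasible inequalities, its number of Newton steps is polynomial in the dimensions and logarithmic in the size of the data, the inverse feasibility margin and the inverse accuracy. This holds deterministically for degree two (Theorem 1) and in expectation for each fixed higher degree (Theorem 2). At the cost of one more logarithm, the algorithm minimizes a convex polynomial subject to such inequalities, and strict feasibility is no longer needed (Theorem 3).

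The starting point is the two-phase method of Best, Bräuninger, Ritter and Robinson [1]. Rosen [16] had used a single fixed penalty parameter to get close to a solution. The authors of [1] observed that a small value may not get close enough, while a large value makes the minimization expensive. They gave each constraint its own parameter, to be multiplied by 10 when necessary, and used fourth powers to obtain continuous second derivatives. They proved convergence, but did not bound the work spent on the penalty problems, and they expressed doubt about the efficiency of their penalty function. Our question is whether the parameters can be chosen automatically so that the total work is polynomial.

Separate parameters go back at least to Powell [15]; see [5] for a recent treatment. Newton's method on the squared penalty for linear constraints was studied by Han [8] and Mangasarian [11], whose finite termination results give no polynomial count. Complexity bounds for penalty methods, such as those in [7] and [10], grow like a power of $1/\varepsilon$. Even for linear constraints, we know of no earlier bound polynomial in the dimensions and in $\log(L/\varepsilon)$ for Newton's method on a penalty that vanishes on the feasible set.

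For convex quadratic constraints, interior point methods need only $O(\sqrt m)$ Newton steps per digit [14], which is much better than our bound. That theory rests on self-concordance, which already fails for the barrier $-\log(1-x^4)$. For higher degrees one can use the ellipsoid method; see Slot, Steurer and Wiedmer [17]. Nesterov [13] obtains linear convergence for unconstrained convex quartics by regularizing Newton's method. As far as we know, Theorem 2 is the first polynomial bound for general convex polynomial constraints of fixed degree in which every search direction is the Newton direction of a classical penalty or barrier function.

There are three obstacles.

First, a barely violated constraint with a large weight can dominate the Hessian, so that the Newton decrement is small far from a solution. We show that it is then safe to raise the parameter of the largest penalty term. The idea of rescaling a constraint whose slack is known to be relatively small is due to Chubanov [4], who used it in a projection method for linear systems.

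Second, the Newton direction can run at once into a constraint that is absent from the Hessian. We then step slightly past the minimizer on the line. The constraint becomes violated enough to remain in the Hessian until real progress is made. For quadratic constraints this limits every delay to $8m$ steps, whatever the data. The bookkeeping for these uphill steps is that of the watchdog technique [3].

Third, a polynomial of higher degree can be almost flat at the current point and sharply curved nearby. We show that convexity then forces a regularized Hessian determinant to have a complex zero close to the current point. A suitable random step length increases the expected logarithm of this determinant. The determinant appears only in the proof.

The algorithm differs from the first phase of [1] in its test for raising a parameter, and in treating the objective as a constraint, as Morrison [12] does. We count Newton steps in exact arithmetic with exact one-dimensional searches, and make no claim about bit complexity. The exponent in Theorem 2 grows very rapidly with the degree. No computational tests are reported.

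A prime denotes transposition and a dot denotes the derivative of a function of one variable. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$.

## 2) FORMULATION OF THE PROBLEM

Let $f,h_1,\dots,h_m$ be convex polynomials on $E^n$ of degree at most $D$, where $D\ge2$. The problem of interest is

$$\text{PR:}\qquad \min\{f(x)\mid h_i(x)\le0,\ i=1,\dots,m\}.$$

Section 7 reduces it to the following problem, in which $0<\beta\le1$:

$$\text{FP:}\qquad\text{find }x\text{ with }h_i(x)\le\beta,\quad i=1,\dots,m.$$

For parameters $\mu_i\ge1$ put $r_i=\mu_i^{1/4}h_i$ and $a_i=(r_i)_+$. The penalty function is

$$P(x)=\sum_{i=1}^m\mu_i\,(h_i(x)_+)^4=\sum_{i=1}^m a_i(x)^4 .$$

It is convex and twice continuously differentiable, with

$$\nabla P=4\sum_i a_i^3\nabla r_i,\qquad \nabla^2P=\sum_i\big(12a_i^2\nabla r_i\nabla r_i'+4a_i^3\nabla^2r_i\big).\tag{1}$$

Every null vector of $\nabla^2P(x)$ is orthogonal to $\nabla P(x)$. Hence the Newton equation $\nabla^2P(x)d=-\nabla P(x)$ always has a solution, and any solution may be used. The Newton decrement $\lambda\ge0$ is defined by $\lambda^2=-\nabla P(x)'d=d'\nabla^2P(x)d$. The Cauchy–Schwarz inequality gives

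$$\nabla P(x)'z\le\lambda\,(z'\nabla^2P(x)z)^{1/2}\quad\text{for all }z.\tag{2}$$

For a differentiable convex function $g$ we write

$$B_g(x,s)=g(x+s)-g(x)-\nabla g(x)'s .$$

This quantity is nonnegative, and $B_g(x,ts)$ is nondecreasing in $t\ge0$.

The letter $c$ denotes a positive number that depends only on $D$ and may change from line to line. Let $\varphi(t)=\sum_k\varphi_kt^k$ be a polynomial with scalar, vector or matrix values. Markov's inequality [2] states that, on an interval $I$,

$$\max_I\|\dot\varphi\|\le 2(\deg\varphi)^2\,|I|^{-1}\max_I\|\varphi\|.\tag{3}$$

If $\deg\varphi\le D$, equivalence of norms gives, for $\omega>0$ and $|t|\ge1$,

$$\|\varphi_k\|\,\omega^k\le c\max_{[0,\omega]}\|\varphi\|,\qquad \|\varphi(t)\|\le c\,|t|^D\max_{[0,1]}\|\varphi\|.\tag{4}$$

## 3) THE ALGORITHM

The following assumption is in force from now on.

**Assumption 1.**

i) $h_1(x)=\|x-\tilde x\|^2-R^2$, where $\tilde x$ is the starting point and $R>0$.

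ii) $L\ge2$ is an upper bound for all the numbers $|h_i(\tilde x)|$ and $\|\nabla h_i(\tilde x)\|$.

The algorithm uses the threshold

$$\eta=\frac1{128\,D^4m^{4/3}},$$

a positive integer $N$, and numbers $\theta>0$ and $0<\alpha\le1$ with $N\theta\le\frac12$. The last three are specified in Theorems 1 and 2 and depend only on $m$, $n$ and $D$. Ties are broken by any fixed rule.

**Step 0:** Set $\mu_1=\dots=\mu_m=1$ and $\bar x=\tilde x$.

**Step 1:** If $h_i(\bar x)\le\beta$ for all $i$, stop. Otherwise set $\bar P=P(\bar x)$, $x_0=\bar x$ and $j=0$.

**Step 2:** Compute a Newton direction $d_j$ and the decrement $\lambda_j$ at $x_j$. If $\lambda_j^2>\eta P(x_j)$, go to Step 3. Otherwise choose $k$ so that $\mu_k(h_k(x_j)_+)^4$ is largest, replace $\mu_k$ by $10\mu_k$, set $\bar x=x_j$ and go to Step 1.

**Step 3:** Minimize $P$ on the ray $\{x_j+td_j\mid t\ge0\}$. If the minimum is at most $(1-N\theta)\bar P$, let $\bar x$ be a minimizer and go to Step 1. Otherwise go to Step 4.

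**Step 4:** Determine $t_j>0$ so that $s_j=t_jd_j$ satisfies $B_P(x_j,s_j)=\theta\bar P$. Draw $U_j$ uniformly from $(0,1)$, independently of the past, and set

$$x_{j+1}=x_j+\min\{1,\alpha^2/U_j^2\}\,s_j .$$

Replace $j$ by $j+1$. If $j<N$, go to Step 2. Otherwise go to Step 1 with $\bar x$ unchanged.

The minimum in Step 3 exists because the term belonging to $h_1$ makes $P$ coercive. The number $t_j$ exists because $B_P(x_j,td_j)\ge t\lambda_j^2-P(x_j)$. For $\alpha=1$ the algorithm is deterministic.

A *Newton step* is one execution of Step 2. A *cycle* is the computation between two visits to Step 1, and it contains at most $N$ Newton steps. We call a cycle a *raise*, a *success* or a *failure* according as it ends in Step 2, 3 or 4.

Step 4 increases $P$ by at most $\theta\bar P$, and $x_{j+1}$ lies on the ray examined in Step 3. Thus every point of a cycle satisfies

$$(1-N\theta)\bar P<P(x_j)\le(1+j\theta)\bar P.\tag{5}$$

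## 4) THE PENALTY PARAMETERS

The three lemmas of this section bound the number of raises and successes. Put

$$M=16mL^2,\qquad\gamma=\frac1{8m^{3/4}},\qquad\Gamma=(\gamma M)^4=16mL^8 .$$

Call the parameters *admissible* if $P(y)\le\Gamma$ implies $r_i(y)\ge-M$ for all $i$.

**Lemma 1.** *Let the parameters be admissible, and let $x$ satisfy $0<P(x)\le\Gamma$ and $\lambda^2\le\eta P(x)$.*

*i) The parameters remain admissible when the parameter of a largest term of $P(x)$ is multiplied by 10.*

*ii) If the system $h_i\le0$, $i=1,\dots,m$, has a solution, then $P(x)\le\Gamma/16$.*

**Proof:** Let $P(y)\le\Gamma$, and write

$$z=x-y,\quad a_i=a_i(x),\quad\delta_i=\nabla r_i(x)'z,\quad p=P(x)^{1/4},\quad\kappa=2D^2 .$$

On the segment from $y$ to $x$ we have $P\le\Gamma$, and hence $|r_i|\le M$. By (3),

$$|\delta_i|\le\kappa M,\qquad z'\nabla^2r_i(x)z\le\kappa^2M .$$

If $a_i>0$, convexity gives

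$$\delta_i\ge a_i-r_i(y).\tag{6}$$

Hölder's inequality therefore yields

$$\sum_i a_i^3(\delta_i)_-\le\sum_i a_i^3\,a_i(y)\le\gamma Mp^3.\tag{7}$$

Let $Z=p^{-3}\sum_i a_i^3\delta_i$. We claim that $Z\le\gamma M/2$.

Suppose not. Then (7) gives $\sum_i a_i^3|\delta_i|\le(Z+2\gamma M)p^3\le5Zp^3$. Two more applications of Hölder's inequality give

$$\sum_i a_i^2\delta_i^2\le\Big(\sum_i a_i^3|\delta_i|\Big)^{2/3}\Big(\sum_i\delta_i^4\Big)^{1/3}\le p^2(5Z)^{2/3}m^{1/3}(\kappa M)^{4/3},$$

$$\sum_i a_i^3\le m^{1/4}p^3\le m^{1/4}\gamma Mp^2 .$$

By (1) and (2), $16p^6Z^2\le\eta p^4\,z'\nabla^2P(x)z$. Consequently

$$Z^2\le\eta\Big(\tfrac34(5Z)^{2/3}m^{1/3}(\kappa M)^{4/3}+\tfrac14\kappa^2m^{1/4}\gamma M^2\Big).$$

Divide by $Z^2$, and use $M/Z<16m^{3/4}$ and $\kappa\ge8$. The result is

$$1\le\eta\,(89\kappa^{4/3}m^{4/3}+8\kappa^2m)<32\,\eta\,\kappa^2m^{4/3}=1,$$

a contradiction. This proves the claim.

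i) Let $k$ be the index of a largest term, so that $a_k^3\ge m^{-3/4}p^3=8\gamma p^3$. The claim and (7) give $a_k^3\delta_k\le\frac32\gamma Mp^3$. Thus $\delta_k\le3M/16$, and (6) gives $r_k(y)\ge-3M/16$. The change of parameter multiplies $r_k$ by $10^{1/4}<2$ and does not enlarge the set $\{P\le\Gamma\}$. Admissibility is therefore preserved.

ii) Take $y$ feasible. Then (6) gives $Z\ge p$, so $p\le\gamma M/2$. ∎

The next assumption is used only where it is mentioned.

**Assumption 2.** There are a point $\hat x$ and a number $0<\sigma\le1$ with $h_i(\hat x)\le-\sigma$ for all $i$.

**Lemma 2.** *Under Assumption 2, no parameter ever exceeds $(M/\sigma)^4$. In particular there are at most $4m\log_{10}(M/\sigma)$ raises.*

**Proof:** We show that at each visit to Step 1 the parameters are admissible and $P(\bar x)\le\frac58\Gamma$.

At the start, $P(\tilde x)\le mL^4\le\frac58\Gamma$. If $P(y)\le\Gamma$, then $\|y-\tilde x\|^2\le L+\gamma M\le3mL^2$. By convexity, $h_i(y)\ge-L-\sqrt{3m}\,L^2\ge-M$.

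A success or a failure preserves both properties. At a raise, (5) gives $0<P(x_j)\le\frac32\cdot\frac58\Gamma<\Gamma$. By Lemma 1 the new parameters are admissible, and the new value of $P(\bar x)$ is at most $10\Gamma/16$.

Since $P(\hat x)=0$, admissibility gives $\mu_i^{1/4}\sigma\le M$. ∎

**Lemma 3.** *Let $Q$ be a positive integer, and cut the run off at its $Q$-th raise if there is one. Put*

$$\mathcal N=5\,\theta^{-1}\big(Q+\log(mL/\beta)\big).$$

*If no cycle fails, there are at most $\mathcal N$ Newton steps. If each cycle fails with conditional probability at most $\frac12$, the expected number is at most $2\mathcal N$.*

**Proof:** At the beginning of the $S$-th success,

$$\beta^4<\bar P\le mL^4\,15^Q(1-N\theta)^{S-1}.$$

Hence $S\le1+(N\theta)^{-1}(3Q+4\log(mL/\beta))$. Since $N\theta\le\frac12$ and $L\ge2$, the number of raises and successes together is at most $\mathcal N/N$. In the second case the expected number of cycles is at most twice this. Each cycle has at most $N$ Newton steps. ∎

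## 5) RATE OF CONVERGENCE FOR QUADRATIC CONSTRAINTS

It remains to control failures. When studying a single cycle we divide all $r_i$ by $\bar P^{1/4}$, so that $\bar P=1$. Define

$$\Psi(x)=\sum_i\min\{a_i(x)^4,4\theta\},\qquad J(x)=\{i\mid a_i(x)^4\ge\theta/4\}.$$

Then $0\le\Psi\le4m\theta$. The next lemma holds for every $D$. It shows that a remainder $B_P$ which the Hessian did not predict either increases $\Psi$ or comes from the curvature of a constraint in $J(x)$.

**Lemma 4.** *Suppose $B_P(x,s)\le\theta$. Put $\ell=(s'\nabla^2P(x)s)^{1/2}$, $a_i=a_i(x)$, $b_i=a_i(x+s)$ and $B_i=B_{r_i}(x,s)$. Then*

*i) $\sum_i4a_i^3B_i\le\theta$, and $-\ell\le b_i^2-a_i^2\le2\sqrt\theta$ for each $i$;*

*ii) $\Psi(x+s)-\Psi(x)\ge-3\sqrt{m\theta}\,\ell$;*

*iii) $B_P(x,s)\le\Psi(x+s)-\Psi(x)+5\sqrt{m\theta}\,\ell+18\sum_{i\in J(x)}a_i^3B_i$.*

**Proof:** Let $\delta_i=\nabla r_i(x)'s$. By (1), $12\sum_ia_i^2\delta_i^2\le\ell^2$, so that

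$$\sum_ia_i|\delta_i|\le\sqrt{m/12}\;\ell.\tag{8}$$

We have $B_P(x,s)=\sum_iR_i$, where $R_i=b_i^4-a_i^4-4a_i^3\delta_i$. If $a_i>0$, then $\delta_i+B_i\le b_i-a_i$, with equality when $b_i>0$. Hence, for every $i$,

$$R_i\ge4a_i^3B_i+(b_i-a_i)^2(b_i^2+2a_ib_i+3a_i^2),\tag{9}$$

with equality when $a_i$ and $b_i$ are both positive.

i) The first assertion follows from (9). So does the inequality

$$|b_i-a_i|\max\{a_i,b_i\}\le\sqrt\theta,\tag{10}$$

which gives the upper bound on $b_i^2-a_i^2$. By convexity $b_i\ge(a_i-|\delta_i|)_+$. Therefore $b_i^2-a_i^2\ge-2a_i|\delta_i|\ge-\ell$.

ii) Let $\rho=(4\theta)^{1/4}$, and let $\Delta_i$ be the change in the $i$-th term of $\Psi$. The function $u\mapsto\min\{u^4,\rho^4\}$ is nondecreasing for $u\ge0$, and on $[0,a_i]$ its slope is at most $4\rho^2a_i$. Thus

$$\Delta_i\ge-8\sqrt\theta\,a_i|\delta_i|.\tag{11}$$

Now sum over $i$ and use (8).

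iii) If $\max\{a_i,b_i\}\le\rho$, then

$$R_i=\Delta_i-4a_i^3\delta_i\le\Delta_i+8\sqrt\theta\,a_i|\delta_i| .$$

Otherwise (10) gives $|b_i-a_i|<\frac12\max\{a_i,b_i\}$. Then $a_i>\rho/2$ and $0<b_i<2a_i$. In particular $i\in J(x)$, $\sqrt\theta\le2a_i^2$, and $b_i-a_i=\delta_i+B_i$. Inequality (9) is now an equality, and it shows that $a_i|b_i-a_i|\le\sqrt{\theta/3}$. Hence

$$R_i\le4a_i^3B_i+11a_i^2(b_i-a_i)^2\le4a_i^3B_i+7\sqrt\theta\,a_i(|\delta_i|+B_i)\le18a_i^3B_i+7\sqrt\theta\,a_i|\delta_i| .$$

With (11) this gives

$$R_i\le\Delta_i+15\sqrt\theta\,a_i|\delta_i|+18a_i^3B_i .$$

Sum over both cases and use (8). ∎

For the vector $s_j$ of Step 4, the number $\ell$ of Lemma 4 is $\ell_j=t_j\lambda_j$. By (5) and the test in Step 2, $\lambda_j^2>\eta/2$. Therefore

$$\ell_j\le\sqrt{2/\eta}\;t_j\lambda_j^2.\tag{12}$$

We can now prove the first main result.

**Theorem 1.** *Let $D=2$, and take $\alpha=1$, $N=8m$ and $\theta=\eta/(3000m)$. Under Assumption 1 no cycle fails. If Assumption 2 also holds, the algorithm solves FP in*

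$$O\big(m^{10/3}\log(mL/\sigma)+m^{7/3}\log(1/\beta)\big)$$

*Newton steps, where the implied constant is absolute.*

**Proof:** For quadratic constraints $B_i=\frac12s'\nabla^2r_i\,s$. By (1), $\sum_ia_i^3B_i\le\ell^2/8$. By Lemma 4 i) the same sum is at most $\theta/4$, and so it is at most $\ell\sqrt{\theta/32}$. Lemma 4 iii) now gives, for each execution of Step 4,

$$\theta\le\Psi(x_{j+1})-\Psi(x_j)+9\sqrt{m\theta}\,\ell_j.\tag{13}$$

Suppose the cycle fails. By (5),

$$1-N\theta<P(x_N)=1+N\theta-\sum_{j<N}t_j\lambda_j^2 ,$$

and (12) gives $\sum_j\ell_j\le2N\theta\sqrt{2/\eta}$. Summing (13), we obtain

$$N\theta\le4m\theta+18N\theta\sqrt{2m\theta/\eta}=N\theta\Big(\frac12+\frac{18}{\sqrt{1500}}\Big)<N\theta .$$

This is impossible, so no cycle fails. The bound follows from Lemmas 2 and 3, since $\theta^{-1}=O(m^{7/3})$. ∎

## 6) RATE OF CONVERGENCE FOR CONSTRAINTS OF HIGHER DEGREE

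Now let $D\ge3$. The terms $B_i$ in Lemma 4 are no longer controlled by the Hessian, and two further lemmas are needed. In both we suppose that $N\ge c_0n$, where $c_0$ is sufficiently large and depends only on $D$. Put

$$\nu_k=N^{-(6D)^{D-1-k}}\quad(0\le k\le D-2),\qquad\zeta_k=\nu_{k-1}^{2/3}\quad(1\le k\le D-2).$$

Thus $\nu_k\le N^{-6D}$ and $\nu_{k-1}=\nu_k^{6D}$.

**Lemma 5.** *Let $g$ be a convex polynomial of degree at most $D$ on a Euclidean space of dimension at most $n$, with $0\le g\le1$ on the unit ball. Let $x$ and $x+s$ lie in this ball, let $\|s\|\le1$, and put $G(t)=\nabla^2g(x+ts)$. Suppose that*

$$s'G(0)s\le\nu_0^2/N\quad\text{and}\quad B_g(x,s)\ge N^{-2D-4}.$$

*Then for some $k\in\{1,\dots,D-2\}$ the polynomial $\det(G(t)+\zeta_kI)$ has a complex zero of modulus at most $1/N$.*

**Proof:** Applying (3) and (4) along lines shows that $g\le c$ on the ball of radius 3, and that $\|\nabla^2g\|\le c$ on the ball of radius 2. For $\|z\|\le1$, let $T[u,v]$ be the gradient at $z$ of the function $u'\nabla^2g(\cdot)v$. Then

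$$\|T[u,v]\|\le c\|u\|\|v\|,\qquad\|T[v,v]\|\le c\,(v'\nabla^2g(z)v)^{1/2}\ \text{ for }\|v\|\le1.\tag{14}$$

The first inequality follows from (3). The second is of Glaeser's type [6]. To prove it, take a unit vector $e$ and let $\varphi(t)=v'\nabla^2g(z+te)v$. On $[-1,1]$ we have $0\le\varphi\le c$ and $|\ddot\varphi|\le c$. Thus $t|\dot\varphi(0)|\le\varphi(0)+ct^2$ for $0<t\le1$, and optimizing $t$ gives the assertion.

Write

$$y(t)=G(t)s=\sum_{k=0}^{D-2}y_kt^k .$$

Since $G(0)$ is positive semidefinite, $\|y_0\|^2\le\|G(0)\|\,s'G(0)s\le\nu_0^2$. If $\|y_k\|\le\nu_k$ held for all $k$, we would have

$$B_g(x,s)=\int_0^1(1-t)\,s'y(t)\,dt\le DN^{-6D}<N^{-2D-4}.$$

So there is a least $k$ with $\|y_k\|>\nu_k$, and $k\ge1$. Put $\zeta=\zeta_k$ and

$$q(t)=\frac{\det(G(t)+\zeta I)}{\det(G(0)+\zeta I)} .$$

Suppose that $q$ has no zero of modulus at most $1/N$. Its degree is at most $N$ and $q(0)=1$. Writing it as a product of linear factors shows that $\frac12\le q\le2$ on $I_0=[0,1/(2N^2)]$. Define

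$$A(t)=\zeta\,q(t)(G(t)+\zeta I)^{-1},\qquad W(t)=\zeta^{-1}A(t)y(t)=q(t)(G(t)+\zeta I)^{-1}G(t)s .$$

By Cramer's rule these are polynomials of degree at most $N$. Both have norm at most 2 on $I_0$. By (3), their derivatives of orders up to $D$ have norm at most $2(4N^4)^D\le N^{5D}$ there.

The coefficients of $W$ of order less than $k$ involve only $y_0,\dots,y_{k-1}$. They therefore have norm at most $DN^{5D}\nu_{k-1}/\zeta=DN^{5D}\sqrt\zeta$. Taylor's theorem gives

$$\|W(t)\|\le cN^{5D}(\sqrt\zeta+t^k)\quad\text{on }I_0 .$$

For $t\in I_0$ put

$$w=W(t)/q(t),\qquad v=s-w=\zeta(G(t)+\zeta I)^{-1}s .$$

Then $\|v\|\le1$ and $v'G(t)v\le\zeta$. By the symmetry of third derivatives, with $T$ taken at $x+ts$,

$$\dot y(t)=T[s,s]=T[v,v]+T[w,s+v].$$

Hence (14) gives

$$\|\dot y(t)\|\le cN^{5D}(\sqrt\zeta+t^k)\quad\text{on }I_0 .$$

Let $\omega=\zeta^{1/(2k)}$. Then $\omega\le\nu_{k-1}^{1/(3D)}=\nu_k^2$, so $[0,\omega]\subset I_0$. Applying (4) to $\dot y$ on $[0,\omega]$ gives $\|y_k\|\omega^{k-1}\le cN^{5D}\omega^k$. Thus

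$$\|y_k\|\le cN^{5D}\nu_k^2\le\nu_k ,$$

contrary to the choice of $k$. ∎

**Lemma 6.** *Let $g$ be a convex polynomial of degree at most $D$ on $E^n$, let $x_0$ be given, and let $\alpha=N^{-1/2}$. Consider a sequence*

$$x_{j+1}=x_j+\min\{1,\alpha^2/U_j^2\}\,s_j,\qquad 0\le j<K\le N .$$

*Here the $U_j$ are independent and uniform on $(0,1)$, and both $s_j$ and the event $j<K$ depend only on $U_0,\dots,U_{j-1}$. Suppose that, for all $j<K$,*

$$B_g(x_j,s_j)\le1,\qquad s_j'\nabla^2g(x_j)s_j\le\nu_0^2 .$$

*Then the expected number of indices $j<K$ with $B_g(x_j,s_j)\ge N^{-3}$ is at most $cn\sqrt N\log N$.*

**Proof:** Call these indices *curved*. We first normalize $g$. Translate and subtract an affine function so that $x_0=0$, $g(0)=0$ and $\nabla g(0)=0$. Then $g\ge0$. Divide $g$ by $N^{2D+1}$, and let

$$\mathcal K=\{z\mid g(z)\le1,\ g(-z)\le1\}.$$

The recession cone of this symmetric convex set is a subspace. A finite convex function that is bounded above on a line is constant on every parallel line, so we may factor this subspace out. If nothing remains, no index is curved. Otherwise $\mathcal K$ becomes a symmetric convex body. By John's theorem [9] there is a Euclidean norm whose unit ball lies in $\mathcal K$ and whose ball of radius $\sqrt n$ contains $\mathcal K$. We use this norm.

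Next we show that the sequence stays in the unit ball. Suppose $\|x_j\|\le1$ and $j<K$. Since now $B_g(x_j,s_j)\le N^{-2D-1}$, inequality (4) gives $B_g(x_j,\pm N^2s_j)\le1$. Hence

$$g(x_j+N^2s_j)+g(x_j-N^2s_j)\le4,$$

and each of the two terms is at most 4. Taking midpoints with $-x_j$ gives $g(\pm N^2s_j/2)\le\frac52$, and therefore $N^2s_j/5\in\mathcal K$. It follows that $\|s_j\|\le5\sqrt n/N^2\le1/N$. By induction, all $x_j$ and all $x_j+s_j$ lie in the unit ball. Lemma 5 therefore applies at each curved index.

Define

$$\Lambda(z)=\sum_{k=1}^{D-2}\log\det\big(I+\zeta_k^{-1}\nabla^2g(z)\big).$$

This function is nonnegative everywhere, and it is at most $cn\log N$ on the unit ball. By (4),

$$\Lambda(x_j+ts_j)\le cn\log(Nt)\quad\text{for }t\ge1.\tag{15}$$

Let $z_1,z_2,\dots$ be the zeros, with multiplicity, of the polynomials $\det(\nabla^2g(x_j+ts_j)+\zeta_kI)$, $k=1,\dots,D-2$. For $t\ge0$,

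$$\Lambda(x_j+ts_j)-\Lambda(x_j)=\sum_l\log|1-t/z_l|\ge\sum_l\log\big|1-t/|z_l|\big| .$$

For $a\ge0$, direct integration gives

$$\chi(a):=\int_0^1\log|1-a^2/u^2|\,du=(1+a)\log(1+a)+(1-a)\log|1-a| .$$

The function $\chi$ is increasing, with $\chi(0)=0$ and $\chi(1)=2\log2>1$. Thus

$$\int_0^1\big[\Lambda(x_j+\alpha^2u^{-2}s_j)-\Lambda(x_j)\big]\,du\ge\sum_l\chi\big(\alpha|z_l|^{-1/2}\big).$$

The right side is always nonnegative. At a curved index it exceeds 1, because some $|z_l|\le1/N=\alpha^2$.

The actual step replaces $\alpha^2u^{-2}$ by 1 when $u<\alpha$. By (15) and $\Lambda\ge0$, this lowers the integral by at most

$$cn\int_0^\alpha\log(N\alpha^2/u^2)\,du\le cn\alpha\log N .$$

So the conditional expectation of $\Lambda(x_{j+1})-\Lambda(x_j)$ is at least $-cn\alpha\log N$ at every index $j<K$, and at least $1-cn\alpha\log N$ at a curved one. Sum over $j<K$ and take expectations. The expected number of curved indices is at most $cn(1+\alpha N)\log N$, as required. ∎

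**Theorem 2.** *For each $D\ge3$ there are constants $c_1$ and $C$, depending only on $D$, with the following property. Take*

$$N=\lceil c_1(mn)^3\rceil,\qquad\alpha=N^{-1/2},\qquad\theta=N^{-(6D)^D}.$$

*Under Assumption 1 each cycle fails with conditional probability at most $\frac12$. If Assumption 2 also holds, the algorithm solves FP with probability one, and the expected number of Newton steps is at most*

$$C\,(mn)^C\log\frac{L}{\sigma\beta}.$$

**Proof:** Consider one cycle, normalized so that $\bar P=1$. Let $K\le N$ be the number of times it executes Step 4. The cycle fails exactly when $K=N$, so it suffices to show that the expectation of $K$ is at most $N/2$.

Let $j<K$. The test in Step 3 was not passed, so (5) gives

$$1-N\theta<P(x_j+s_j)=P(x_j)-t_j\lambda_j^2+\theta\le1+N\theta-t_j\lambda_j^2 .$$

By (12), for $c_1$ large,

$$\ell_j\le2N\theta\sqrt{2/\eta}\le N^2\theta,\qquad\text{and hence}\qquad\sqrt{m\theta}\,\ell_j\le\frac{\theta}{20N}.\tag{16}$$

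Lemma 4 applies to $s_j$. It also applies to the step actually taken, for which $\ell\le\ell_j$.

Say that $j$ has *type 0* if $\Psi(x_j+s_j)-\Psi(x_j)\ge\theta/4$. For $i=1,\dots,m$, say that $j$ has *type $i$* if

$$i\in J(x_j)\quad\text{and}\quad a_i(x_j)^3B_{r_i}(x_j,s_j)\ge\frac{\theta}{36m}.$$

By Lemma 4 iii) and (16), every $j<K$ has at least one type. Its types are determined before $U_j$ is drawn.

Consider type 0. By Lemma 4 ii) and (16), the decreases of $\Psi$ during the cycle total at most $\theta$. Since $0\le\Psi\le4m\theta$, at most $4(4m+1)\le20m$ steps can increase $\Psi$ by $\theta/4$ or more. At an index of type 0 the full step is taken with probability $\alpha$. The expected number of such indices is therefore at most $20m\sqrt N$.

Now fix $i\ge1$. Let $j_0$ be the first index with $i\in J(x_{j_0})$; if there is none, no index has type $i$. Condition on the history up to $j_0$, and put

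$$a_*=a_i(x_{j_0}),\qquad g=a_*^3\,r_i/\theta .$$

We have $a_*^2\ge\sqrt\theta/2$. By Lemma 4 i) and (16), each step lowers $a_i^2$ by at most $\sqrt\theta/(20N)$ and raises it by at most $2\sqrt\theta$. Hence

$$\tfrac12a_*^2\le a_i(x_j)^2\le5Na_*^2\qquad(j_0\le j<K).$$

In particular $a_*^3\le4a_i(x_j)^3$. Lemma 4 i), (1) and (16) now give

$$B_g(x_j,s_j)\le1,\qquad s_j'\nabla^2g(x_j)s_j\le\ell_j^2/\theta\le N^4\theta\le\nu_0^2 .$$

If $j$ has type $i$, then also

$$B_g(x_j,s_j)\ge\frac1{36m(5N)^{3/2}}\ge N^{-3}.$$

By Lemma 6, the expected number of indices of type $i$ is at most $cn\sqrt N\log N$.

The expectation of $K$ is thus at most $cmn\sqrt N\log N$, which is at most $N/2$ when $c_1$ is large. The remaining assertions follow from Lemmas 2 and 3. ∎

## 7) SOLUTION OF THE OPTIMIZATION PROBLEM

The bounds on failures in Theorems 1 and 2 do not use feasibility, and neither does Lemma 3. By Lemma 2, an excessive number of raises proves that Assumption 2 is false for the margin in question. These facts allow bisection on the value of the objective.

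**Theorem 3.** *Let $f,h_1,\dots,h_m$ be convex polynomials of degree at most $D$, let Assumption 1 hold, and let PR be feasible with optimal value $f^*$. Suppose that $L$ is known, and that it also bounds $\|\nabla f(\tilde x)\|$ and the values of $|f|$ on the ball $\{h_1\le0\}$. For $0<\varepsilon\le1$, repeated use of the algorithm produces a point $x$ with*

$$f(x)\le f^*+\varepsilon,\qquad h_i(x)\le\varepsilon,\quad i=1,\dots,m .$$

*i) If $D=2$, the total number of Newton steps is $O(m^{10/3}\log^2(mL/\varepsilon))$.*

*ii) If $D\ge3$, such a point is produced with probability one, and the expected number of Newton steps is at most $C(mn)^C\log^2(L/\varepsilon)$, where $C$ depends only on $D$.*

**Proof:** For $v\in[-L,L]$ consider the system

$$h_i(x)-\varepsilon/4\le0\quad(i=1,\dots,m),\qquad f(x)-v-\varepsilon/4\le0 .$$

It satisfies Assumption 1 with $m+1$ and $3L$ in place of $m$ and $L$. Let $M$ be the corresponding constant of Section 4. Run the algorithm on this system with $\beta=\varepsilon/4$, and cut it off at raise number

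$$Q=1+\lceil4(m+1)\log_{10}(4M/\varepsilon)\rceil .$$

If the run stops before being cut off, it returns a point with

$$f(x)\le v+\varepsilon/2,\qquad h_i(x)\le\varepsilon/2\quad(i=1,\dots,m).\tag{17}$$

If $v\ge f^*$, an optimal solution of PR satisfies Assumption 2 for this system with $\sigma=\varepsilon/4$. By Lemma 2 the run is then not cut off. Thus a cutoff proves that $v<f^*$.

Begin with the interval $[-L,L]$, which contains $f^*$, and obtain a point satisfying (17) for $v=L$. Then repeatedly test the midpoint of the interval. Make it the lower endpoint after a cutoff, and the upper endpoint otherwise. The lower endpoint never exceeds $f^*$, and a point satisfying (17) is always known for the upper endpoint. After $\lceil\log_2(4L/\varepsilon)\rceil$ bisections the interval has length at most $\varepsilon/2$, so this point has the required accuracy.

By Lemma 3 and the bounds on failures in Theorems 1 and 2, each run takes $O(\theta^{-1}m\log(mL/\varepsilon))$ Newton steps, in expectation when $D\ge3$. Multiplying by the number of runs gives i) and ii). ∎
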